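# Coordinated Path Following of UAVs over Time-Varying Digraphs with No Bound on the Connectivity Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats time coordination of $n$ UAVs over a digraph that is connected in an integral sense on successive windows of unknown and unbounded length. No balance or reciprocity of the links is assumed. For every $\varepsilon>0$, we give a distributed controller whose asymptotic coordination error is at most $\varepsilon$ plus a multiple of the disturbance. The UAVs are anonymous and relay lists of at most $2n+1$ time-stamped numbers. Without disturbances, an initial error $D$ falls to $3\varepsilon$ within $(n-1)\lceil D/\varepsilon\rceil+O(\log(D/\varepsilon))$ windows. Conversely, for $n\ge3$, every deterministic controller that has accuracy $\varepsilon$ on all such networks and leaves a synchronized fleet unchanged needs at least $(n-2)(D/\varepsilon-4)$ windows in the worst case. A slower controller that exchanges only two numbers is also given.

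## I. INTRODUCTION

In coordinated path following, each UAV tracks a planned trajectory parameterized by a virtual time, and the fleet arrives together by agreeing on these virtual times. A basic question is how little communication this requires. The controllers in [2], [3] need bidirectional links that are connected in an integral sense. Kang, Kaminer, Cichella and Hovakimyan [1] allowed directed links. Their assumption says that, starting from any time, some window contains a spanning tree of sufficiently long contacts. Their proof, however, uses a single window length $T$ for the whole mission.

This uniformity is a well-known obstacle. Moreau [4] showed that linear averaging among three agents can fail without it. Convergence is restored if the windows grow slowly [5], the excitation decays slowly [6], or the links are balanced across cuts [7] or among themselves [8].

Algorithms with memory have met the same obstacle. Flooding suffices when every agent repeatedly reaches every other. When only some agents do, Charron-Bost and Moran [9] obtain eventual exact agreement provided that the windows are bounded. Felber and Rincon Galeana [10] proved that, in a round-based model, this is impossible without a bound. The characterization of approximate consensus in [11] concerns networks whose digraph is chosen freely from a fixed set in each round, and it requires a spanning tree in every round. We know of no earlier controller that guarantees even approximate agreement when spanning trees merely keep recurring.

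This paper makes three contributions.

1. Coordination to any prescribed accuracy $\varepsilon$ is achieved whenever spanning trees keep recurring (Theorem 1). Unlike in [1], the UAVs relay a short list in addition to their virtual times. For packet communication, the connectivity condition is also necessary (Remark 1).
2. The cost of dropping uniformity is determined. Our agreement rule removes $\varepsilon$ of error every $n-1$ windows. For $n\ge3$, no deterministic controller of accuracy $\varepsilon$ that leaves a synchronized fleet unchanged can guarantee more than $\varepsilon$ every $n-2$ windows (Theorem 2).
3. Two transmitted numbers suffice, at a polynomial loss in $n$ (Theorem 3).

The agreement rule applies a dead zone, as in [12], in the form of the play operator of hysteresis theory [13]. The new ingredient is that each UAV replays all reports it knows in the order in which they were made, regardless of when they reached it.

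Section II collects preliminaries, and Section III states the problem. Section IV presents the controllers and the lower bound. Section V gives an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

Let $\mathcal D(t)$ be a piecewise constant digraph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. We write $j\to i$ for the link over which $i$ hears $j$, and $\mathcal N_i(t)$ for the set of nodes that $i$ hears at time $t$.

Fix $\delta>0$. A link is a *$\delta$-edge* of an interval if it is present there for a total time of at least $\delta$. An interval $(s,t]$ is a *window* if its $\delta$-edges contain a directed spanning tree. Every window has length at least $\delta$. A link is *persistent* if it is present for an infinite total time.

For $x\in\mathbb R^n$, let $\operatorname{diam}x=\max_ix_i-\min_ix_i$.

### B. Projections

For $h>0$, let $\Pi^h_v$ be the projection of $\mathbb R$ onto $[v-h,v+h]$. The number $\Pi^h_v(x)$ lies between $x$ and $v$, and it equals $x$, $v-h$ or $v+h$.

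**Lemma 1.** *Let $P=\Pi^h_{v_p}\circ\dots\circ\Pi^h_{v_1}$, with all $v_l\in[m,M]$.*

*(a) For every $x\in\mathbb R$ and every $v\in\{v_1,\dots,v_p\}$,*
$$\min\{v-h,\;m+h\}\le P(x)\le\max\{v+h,\;M-h\}.$$

*(b) If the intervals $[v_l-h,v_l+h]$ have a common point, then $P$ is the projection onto their intersection. Otherwise $P$ is constant.*

*Proof.* (a) After $\Pi_v^h$ is applied, the running value is at most $v+h$. A later projection can raise it only to some $v_l-h\le M-h$. The lower bound is symmetric.

(b) Projecting onto one interval and then onto another gives the projection onto their intersection if they meet, and a constant if they do not. Now use induction. ∎

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following of a Single UAV

We use the setting of [1]. UAV $i$ has a planned trajectory $p_{d,i}$, a virtual time $\gamma_i(t)$, and a path-following error $e_{PF,i}=p_i-p_{d,i}(\gamma_i)$. As in [1], the virtual times are studied on $[0,\infty)$, and $e_{PF,i}$ is treated as a bounded input. It enters the coordination law through
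$$\bar\alpha_i=\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\epsilon_0},\qquad \epsilon_0>0,$$
which satisfies $|\bar\alpha_i|\le\|e_{PF,i}\|$.

### B. Time Coordination of Multiple UAVs

All UAVs know the desired pace $\dot\gamma_d(t)$, and $\ddot\gamma_d$ is bounded. Define the *offsets*
$$x_i=\gamma_i-\gamma_d,\qquad \gamma_d(t)=\int_0^t\dot\gamma_d ,$$
and let $D=\operatorname{diam}x(0)$. The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$. The *nominal case* is $e_{PF}\equiv0$, $\ddot\gamma_d\equiv0$, $\dot x(0)=0$.

**Assumption 1.** Links are directed and have no delay.

**Assumption 2.** A link $j\to i$ carries $\gamma_j$ and data packets. It delivers at least one packet in every interval of which it is a $\delta$-edge. Only finitely many packets are delivered in a bounded interval.

For instance, a link may deliver one packet each time its accumulated contact time reaches a multiple of $\delta$.

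**Assumption 3.** For every $t\ge0$ there is a $T>0$, *which may depend on $t$*, such that $(t,t+T]$ is a window.

Equivalently, there are times $0=t_0<t_1<\cdots$ such that each $(t_{k-1},t_k]$ is a window. This holds exactly when the persistent links contain a spanning tree. Indeed, some tree must recur in infinitely many windows, and the converse is immediate.

**Remark 1.** Assumption 3 cannot be weakened if information travels only in packets, one per $\delta$ of contact, and coordination is required from every starting time. If it fails, there are two disjoint nonempty groups that no persistent link enters. After some time no packet enters either group. Start the fleet at that time, with offset $0$ on one group and $D$ on the other. Neither group can distinguish this from a synchronized fleet. A controller that leaves a synchronized fleet unchanged therefore keeps the error $D$.

*TCPF Problem.* Given $\varepsilon>0$, design a distributed controller such that, under Assumptions 1–3, $|\gamma_i-\gamma_j|$ and $|\dot\gamma_i-\dot\gamma_d|$ converge to a neighborhood of zero that depends on neither the network nor $D$. In the nominal case, require $\limsup_{t\to\infty}|\gamma_i-\gamma_j|\le\varepsilon$.

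## IV. DISTRIBUTED TIME-COORDINATION CONTROLLER: MAIN RESULT

### A. The Controller

We add one term to the law of [1]:
$$\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\gamma_j)-c\,(x_i-z_i)+\bar\alpha_i. \tag{1}$$
The gains satisfy
$$a\ge0,\qquad b,c>0,\qquad b^2\ge4\big((n-1)a+c\big). \tag{2}$$

The reference offset $z_i$ is computed from a *log* $L_i$, which is initially empty. A log is a finite set of entries $(s,v)$, where $s$ is a time stamp and $v$ is a value. Entries are ordered by stamp, with ties broken by value. The stamp $t^-$ comes immediately before $t$.

If the values in $L$ are $v_1,\dots,v_p$ in this order, put $P_L^h=\Pi^h_{v_p}\circ\dots\circ\Pi^h_{v_1}$. UAV $i$ computes
$$y_i=P^{\varepsilon}_{L_i}\big(x_i(0)\big),\qquad z_i=\Pi^{\varepsilon/2}_{y_i}\Big(P^{\varepsilon/2}_{L_i}\big(x_i(0)\big)\Big). \tag{3}$$

The logs evolve by two rules.

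- A packet sent by $j$ at time $t$ contains $L_j(t^-)$ and the entry $(t,y_j(t^-))$.
- When $i$ receives packets at time $t$, it adds their contents and the entry $(t^-,y_i(t^-))$ to $L_i$.

Thus $y_i$ and $z_i$ are piecewise constant and right-continuous. The rules use no identifiers and no knowledge of $n$, $\delta$ or the windows.

By induction over the packets, $y_i$ and $z_i$ stay in $H=[\min_jx_j(0),\max_jx_j(0)]$. Moreover, $y_i$ stays in the finite set
$$\Lambda=H\cap\bigcup_j\big(x_j(0)+\varepsilon\mathbb Z\big).$$

**Remark 2.** No common time origin is needed. The rules commute with shifts of all stamps and of all values. An entry can therefore be stored as its age $t-s$ and the virtual time $v+\gamma_d(t)$, which advance at the known rates $1$ and $\dot\gamma_d$.

**Lemma 2.** *The outputs (3) can be computed with logs and packets of at most $2n+1$ entries.*

*Proof.* Call an entry $(s,v)$ *redundant* if the later entries include the value $v$, or include two values at least $2\varepsilon$ apart. In either case, for $h\le\varepsilon$, Lemma 1(b) shows that the later projections compose to a constant or to a projection onto a subinterval of $[v-h,v+h]$. Deleting the entry therefore leaves $P_L^h$ unchanged.

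Deleting a redundant entry does not change which other entries are redundant. Also, a redundant entry remains redundant in any larger log. Hence pruning every log and packet produces exactly the pruned versions of the full logs.

In a pruned log, all entries except the oldest have distinct values that differ by less than $2\varepsilon$. Each class $x_j(0)+\varepsilon\mathbb Z$ contributes at most two of them. ∎

From now on we work with the full logs and fix any partition $(t_k)$ into windows. Say that $\ell$ *reaches* $i$ in $(s,t]$ if $\ell=i$, or if a chain of packets with strictly increasing times in $(s,t]$ leads from $\ell$ to $i$. The next fact is standard; see [11].

**Lemma 3.** *For all $i,j,k$, some UAV reaches both $i$ and $j$ in $(t_k,t_{k+n-1}]$.*

*Proof.* Start with $I=\{i\}$ and $J=\{j\}$, and pass through the $n-1$ windows from last to first. At each window, add to each set the senders of the packets that its members receive there.

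While $I$ and $J$ are disjoint, the root of the window's tree lies outside one of them. A $\delta$-edge enters that set, so it grows. If the sets stayed disjoint throughout, their sizes would add up to at least $n+1$. ∎

An old report that arrives late can increase $\max_iy_i$, so the current diameter is not a Lyapunov function. We use the range of all *future* values instead:
$$M_k=\sup_{t\ge t_k}\max_iy_i(t),\qquad m_k=\inf_{t\ge t_k}\min_iy_i(t),\qquad W_k=M_k-m_k .$$

**Lemma 4.** *Suppose that $\ell$ reaches $i$ in $(t_k,t]$, and let $v=y_\ell(t_k)$. Then*
$$\min\{v-\varepsilon,\;m_k+\varepsilon\}\le y_i(t)\le\max\{v+\varepsilon,\;M_k-\varepsilon\}, \tag{4}$$
$$\min\{v-\tfrac\varepsilon2,\;m_k+\tfrac\varepsilon2\}\le z_i(t)\le\max\{v+\tfrac\varepsilon2,\;M_k-\tfrac\varepsilon2\}. \tag{5}$$

*Proof.* List in order the values in $L_i(t)$ whose stamps are later than $t_k$, and append $y_i(t)$. All these values lie in $[m_k,M_k]$.

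The computation of $z_i(t)$ ends with the projections along this list, with $h=\varepsilon/2$. The same holds for $y_i(t)$ with $h=\varepsilon$, because the appended projection fixes $y_i(t)$. By Lemma 1(a), it suffices to show that $v$ is in the list.

UAV $\ell$ keeps the value $v$ until its first reception after $t_k$, and it logs $v$ at that reception. Hence every packet that it sends after $t_k$ contains $v$ with a stamp later than $t_k$. If $\ell\ne i$, the chain of packets carries this entry to $i$. If $\ell=i$, then either $i$ has logged such an entry by time $t$, or $y_i(t)=v$. ∎

To analyze (1), put $w_i=\bar\alpha_i-\ddot\gamma_d$ and $\xi_i=x_i+\frac2b\dot x_i$.

**Lemma 5.** *Assume (2). Let $J$ be a compact interval that contains $z_i(t)+w_i(t)/c$ for all $i$ and all $t\ge s$. If all $x_i(s)$ and $\xi_i(s)$ are within distance $K$ of $J$, then for $t\ge s$ all $x_i(t)$ and $\xi_i(t)$ are within distance $2Ke^{-c(t-s)/b}$ of $J$.*

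*Proof.* Equation (1) becomes
$$\dot x_i=\tfrac b2(\xi_i-x_i),\qquad 
\dot\xi_i=\tfrac b2(x_i-\xi_i)+\tfrac2b\Big[a\sum_{j\in\mathcal N_i}(x_j-x_i)+c(z_i-x_i)+w_i\Big].$$
By (2), all off-diagonal coefficients are nonnegative, so the comparison principle applies.

Let $U=\max J$, $\lambda=c/b$ and $\phi(t)=2Ke^{-\lambda(t-s)}$. For every $i$, set
$$\bar x_i=U+\phi,\qquad \bar\xi_i=U+(1-2\lambda/b)\phi .$$
Since $2\lambda/b\le1/2$, these dominate $x_i$ and $\xi_i$ at time $s$. They satisfy the first equation exactly. The right side of the second equation is at most $\lambda\phi-2\lambda\phi=-\lambda\phi\le\dot{\bar\xi}_i$. They are therefore a supersolution. The lower bound is symmetric. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, let $\varepsilon>0$, and use the controller (1)–(3).*

*(a) For every integer $q\ge1$, all values $z_i(t)$ with $t\ge t_{q(n-1)}$ lie in one interval of length $\max\{D-(q-1)\varepsilon,\;2\varepsilon\}$.*

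*(b) After a finite time, all $z_i(t)$ lie in one interval of length $\varepsilon$, and each $y_i$ is constant.*

*(c) With $\bar w=\limsup_{t\to\infty}\max_i\big(\|e_{PF,i}\|+|\ddot\gamma_d|\big)$,*
$$\limsup_{t\to\infty}|\gamma_i-\gamma_j|\le\varepsilon+\frac{2\bar w}{c},\qquad 
\limsup_{t\to\infty}|\dot\gamma_i-\dot\gamma_d|\le\frac b2\Big(\varepsilon+\frac{2\bar w}{c}\Big).$$

*(d) In the nominal case with $D\ge\varepsilon$, we have $|\gamma_i(t)-\gamma_j(t)|\le3\varepsilon$ for all $t\ge t_N$, where*
$$N=(n-1)\Big\lceil\frac D\varepsilon\Big\rceil+\Big\lceil\frac{b}{c\delta}\ln\frac{4D}{\varepsilon}\Big\rceil .$$

*Proof.* (a) Fix $i,j,k$ and times $t,t'\ge t_{k+n-1}$. By Lemmas 3 and 4, the bounds (4) and (5) hold for $(i,t)$ and for $(j,t')$ with the same $v\in[m_k,M_k]$.

If $y_i(t)\le M_k-\varepsilon$ or $y_j(t')\ge m_k+\varepsilon$, then $y_i(t)-y_j(t')\le W_k-\varepsilon$. Otherwise (4) gives $y_i(t)\le v+\varepsilon$ and $y_j(t')\ge v-\varepsilon$. Hence
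$$W_{k+n-1}\le\max\{W_k-\varepsilon,\;2\varepsilon\},\qquad W_0=D. \tag{6}$$
From (5),
$$z_i(t)-z_j(t')\le\max\{\varepsilon,\;v-m_k,\;M_k-v,\;W_k-\varepsilon\}\le\max\{\varepsilon,W_k\}.$$
Take $k=(q-1)(n-1)$ and iterate (6).

(b) The sequences $M_k$ and $m_k$ are monotone and lie in the finite set $\Lambda$. From some index $k_0$ on they are therefore constant, equal to $M$ and $m$. Both values are attained at arbitrarily late times.

Let $\ell$ be the root of a spanning tree of persistent links, and let $v=y_\ell(t_{k_0})$. There is a time $t^*$ such that $\ell$ reaches every UAV in $(t_{k_0},t^*]$.

Choose $i$ and $t\ge t^*$ with $y_i(t)=M$. Then (4) reads $M\le\max\{v+\varepsilon,M-\varepsilon\}$, so $M\le v+\varepsilon$. Likewise $m\ge v-\varepsilon$. Substituting these two bounds into (5) gives
$$|z_i(t)-v|\le\varepsilon/2\qquad\text{for all } i \text{ and all } t\ge t^*. \tag{7}$$

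Next, only finitely many entries have stamps up to $t_{k_0}$, so that part of $L_i$ is eventually constant. Each later entry has a value $v'\in[m,M]$, so its interval $[v'-\varepsilon,v'+\varepsilon]$ contains $v$. By Lemma 1(b), the later entries act as the projection onto the intersection of their intervals. This intersection only shrinks and has finitely many possible endpoints. Hence $y_i$ is eventually constant.

(c) For $\eta>0$, apply Lemma 5 at a sufficiently late time, with $J$ centered at $v$ and of radius $\varepsilon/2+(\bar w+\eta)/c$. This is allowed by (7). Let $\eta\to0$, and use $\gamma_i-\gamma_j=x_i-x_j$ and $\dot x_i=\frac b2(\xi_i-x_i)$.

(d) Lemma 5 with $J=H$ and $K=0$ keeps all $x_i$ and $\xi_i$ in $H$. Let $q=\lceil D/\varepsilon\rceil$ and $s=t_{q(n-1)}$. By (a), after time $s$ all $z_i$ lie in a subinterval of $H$ of length at most $2\varepsilon$. Lemma 5 with $K=D$ gives
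$$\operatorname{diam}x(t)\le2\varepsilon+4De^{-c(t-s)/b}.$$
Each window lasts at least $\delta$, so the last term is at most $\varepsilon$ for $t\ge t_N$. ∎

**Remark 3.** The proof also covers three variations.

- *Exact pace.* Take $a=0$ and use $y_i$ in place of $z_i$ in (1). If $\bar w=0$, then by (b), $x_i\to y_i$ and $\dot\gamma_i-\dot\gamma_d\to0$. The final coordination error is at most $M-m\le2\varepsilon$.
- *Rescheduling.* A UAV that is held back may insert its present offset into its log. After the last of finitely many insertions, the proofs of (a)–(c) apply with $H$, $\Lambda$ and $D$ enlarged to include the inserted values.
- *Delays.* Suppose that $a=0$, that packets are stamped on sending from a common clock, and that they suffer arbitrary finite delays. Count in each window only the packets both sent and received in it. A partition into such windows still exists. In the definition of reaching, require each packet to be sent after the previous one arrives. The proofs of (a)–(c) are then unchanged.

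### B. A Lower Bound for All Controllers

The count $N$ grows linearly in $D/\varepsilon$, whereas bounded windows allow logarithmic growth [1]. We now show that this is unavoidable.

Consider the nominal case. A *distributed controller* is any deterministic rule that assigns trajectories $x_i(t)$ to each vector of initial offsets and each network, subject to two conditions.

**(N)** If all initial offsets are equal, the offsets remain constant.

**(C)** Let $S(t)\subseteq\mathcal V$, $0\le t\le\bar t$, be nonincreasing sets. Suppose that two runs have the same initial offsets on $S(0)$. Suppose also that, for $t<\bar t$ and $i\in S(t)$, the set $\mathcal N_i(t)$ is the same in both runs and is contained in $S(t)$. Then $x_i(\bar t)$ is the same in both runs for all $i\in S(\bar t)$.

Condition (N) excludes simply steering to a preassigned schedule. Condition (C) says that information travels only along links. Identifiers, a common clock, knowledge of $n$, and unlimited memory and bandwidth are all allowed. The law of [1] satisfies both conditions. So does (1)–(3), with one packet per $\delta$ of contact.

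A controller has *accuracy* $\varepsilon\ge0$ if $\limsup_{t\to\infty}\operatorname{diam}x(t)\le\varepsilon$ for all initial offsets and all networks satisfying Assumption 3.

**Theorem 2.** *Let $n\ge3$, and let a distributed controller have accuracy $\varepsilon\ge0$. For any initial offsets of diameter $D>0$ and any $\eta>0$, there is a network with a partition $(t_k)$ into windows such that*
$$\operatorname{diam}x\big(t_{q(n-2)}\big)\ge D-q\varepsilon-\eta\qquad\text{for all } q\ge0 .$$

The proof waits for the controller to reveal its behavior, in the spirit of Moreau's example [4] and the patience argument of [10].

*Proof.* Suppose that the network has been specified on $[0,s)$. The *free trajectory* of a UAV is its offset for $t\ge s$ if it hears nobody from time $s$ on. By (C), this does not depend on the rest of the future network.

Let $B$ be a UAV with the smallest initial offset. In the network to be built, $B$ never hears anyone, so $x_B\equiv x_B(0)$ by (N) and (C). Put $\eta_q=2^{-q}\eta$.

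We construct the network in stages of $n-2$ windows. After stage $q$, some UAV $A\ne B$ will have a free trajectory $g$ that satisfies
$$g(t)\ge x_B(0)+D-q\varepsilon-(\eta_1+\dots+\eta_q)\qquad\text{for all } t\ge t_{q(n-2)}. \tag{8}$$
This implies the theorem. For $q=0$, take a UAV with the largest initial offset.

Assume (8), let $s=t_{q(n-2)}$, and name the remaining UAVs $u_1,\dots,u_{n-2}$.

*Step 1: three link patterns.* A *full block* consists of the following phases. Each phase lasts $\delta$ and contains only the links listed.

1. The links $A\to u_l$ for all $l$.
2. The link $B\to A$.
3. A sequence of $n-3$ sweeps. Each sweep has the single-link phases
$$u_{n-3}\to u_{n-2},\quad\dots,\quad u_1\to u_2,$$
in this order, followed by one phase with $B\to u_1$ and $B\to A$.

A *reduced block* is a full block with all links out of $B$ removed. A *test block* is a reduced block with $A\to B$ added to its first phase.

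*Step 2: a test network.* Continue the network after time $s$ by test blocks, separated by intervals without links, as follows. After the $p$th block, let $g_p$ be the free trajectory of $u_{n-2}$. If there is a time $t$, at or after the end of that block, such that
$$g_p(t)<g(t)-\varepsilon-\eta_{q+1},$$
keep all links off until $t$ and then start the next block. Otherwise stop.

Suppose that the process never stops. The resulting network satisfies Assumption 3, because all links out of $A$ are persistent. UAV $A$ hears nobody after time $s$, so it follows $g$. The diameter then exceeds $\varepsilon+\eta_{q+1}$ at arbitrarily late times, which contradicts the accuracy. Hence the process stops at some $p$, and from the end of that block on,
$$g_p\ge g-\varepsilon-\eta_{q+1}. \tag{9}$$

*Step 3: the actual network.* Use the same timing, but replace the first $p-1$ test blocks by reduced blocks and the last one by a full block. UAV $B$ still hears nobody.

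The interval from $s$ to the end of phase 2 of the full block is a window with root $B$. So is each of the $n-3$ sweeps. The stage thus consists of $n-2$ windows.

It remains to show that $u_{n-2}$ has the free trajectory $g_p$ in this network too. Define the sets $S(t)$ as follows.

- Before time $s$, let $S=\mathcal V$.
- From time $s$ to the end of phase 1 of the last block, let $S=\mathcal V\setminus\{B\}$.
- At the end of that phase, remove $A$.
- In sweep $r$ of the last block, remove $u_r$ at the start of the phase in which it is a receiver.

In sweep $r$, the receivers that belong to $S$ are the $u_l$ with $l>r$. Each of them hears $u_{l-1}$, which is still in $S$ at that moment. Hence, at all times, the members of $S$ hear only members of $S$, and they hear the same ones in the test and actual networks.

UAV $u_{n-2}$ is never removed. By (C), its free trajectory is $g_p$. By (9), it can take the role of $A$ in (8) for stage $q+1$. ∎

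**Corollary 1.** *Let $n\ge3$, and consider distributed controllers in the nominal case.*

*(a) If the accuracy is $\varepsilon>0$ and $D\ge4\varepsilon$, then on some network the error still exceeds $3\varepsilon$ after at least $(n-2)(D/\varepsilon-4)$ windows.*

*(b) No controller has accuracy $0$. No controller whose trajectories depend linearly on the initial offsets has any finite accuracy.*

*Proof.* For (a), take $q=\lceil D/\varepsilon\rceil-4$ and a small $\eta$. For (b), Theorem 2 with $\varepsilon=0$ and $\eta<D$ contradicts accuracy $0$. A linear controller with finite accuracy would have accuracy $0$, by scaling the initial offsets. ∎

Thus the leading term of $N$ in Theorem 1(d) is optimal up to the factor $(n-1)/(n-2)$. Part (b) shows that the linear law of [1] cannot handle all networks satisfying Assumption 3, whatever its gains.

### C. A Controller That Exchanges Two Numbers

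The log can be replaced by a single value and its stamp. UAV $i$ holds a state $(y_i,s_i)$, initially $(x_i(0),0)$. A packet at time $t$ carries the sender's state at $t^-$. Simultaneous packets are processed in any order. On receiving $(y_j,s_j)$ at time $t$, UAV $i$ sets
$$(y_i,s_i)\leftarrow\begin{cases}(y_j,s_j)&\text{if } s_j>s_i,\\[2pt] \big(\tfrac12(y_i+y_j),\,t\big)&\text{if } s_j\le s_i \text{ and } |y_j-y_i|>\varepsilon,\\[2pt] (y_i,s_i)&\text{otherwise.}\end{cases} \tag{10}$$
The first line is the familiar rule that the latest update wins [14]. In (1), take $z_i=y_i$ and $a=0$, so that nothing else is exchanged.

**Theorem 3.** *Under Assumptions 1–3 and rule (10),*
$$\operatorname{diam}y(t)\le\max\{D-q\varepsilon/2,\;(n-1)\varepsilon\}\qquad\text{for } t\ge t_{qn^2}.$$
*If (2) holds, then Theorem 1(c) holds with $(n-1)\varepsilon$ in place of $\varepsilon$.*

*Proof.* The interval spanned by the $y_i$ never grows. Let it be $[m,M]$ at time $t_k$. Call a state *old* if its stamp is at most $t_k$, and *new* otherwise.

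A new state originates as the midpoint of two values more than $\varepsilon$ apart. Its value therefore lies in $[m+\varepsilon/2,\,M-\varepsilon/2]$.

No old state is created after $t_k$, and a UAV leaves an old state only for a state with a larger stamp. The UAV with the $r$th largest stamp at $t_k$ thus leaves an old state at most $r$ times. In total, this happens at most $n(n+1)/2<n^2$ times. Among the next $n^2$ windows, there is one in which no UAV leaves an old state.

In that window, a UAV with an old state receives packets only from UAVs with old states whose values are within $\varepsilon$ of its own. The UAVs with old states, if there are any, therefore form a subtree of the window's spanning tree that contains the root. Their values differ by at most $(n-1)\varepsilon$. Every old state held later is one of these states.

Any pair of states that includes a new one differs in value by at most $M-m-\varepsilon/2$. Hence
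$$\operatorname{diam}y(t_{k+n^2})\le\max\{\operatorname{diam}y(t_k)-\varepsilon/2,\;(n-1)\varepsilon\}.$$
Iterating gives the first claim. The second follows from Lemma 5 as before. ∎

## V. ILLUSTRATIVE EXAMPLE

Take $n=3$, $x(0)=(0,5,10)$ and $\varepsilon=1$. Let the links
$$1\to2,\qquad 2\to1,\qquad 3\to2,\qquad 2\to3$$
be active one at a time, in this cyclic order, each for at least $\delta$.

Patterns of this kind defeat linear averaging [4]. If the contacts $1\to2$ and $3\to2$ lengthen quickly, each outer UAV hears UAV 2 only when UAV 2 nearly agrees with it. The outer UAVs then never approach each other.

Under (3), the first contact gives $y_2=1$. At the second contact, UAV 1 learns that the value $5$ was held before its own report of $0$. Replaying the log sends $0\mapsto4\mapsto1$, so $y_1=1$. The next two contacts give $y_2=9$ and $y_3=9$. Continuing by hand gives the following values.

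| Completed cycles | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $y_1$ | 0 | 1 | 2 | 3 | 4 | 5 |
| $y_2$ | 5 | 9 | 8 | 7 | 6 | 5 |
| $y_3$ | 10 | 9 | 8 | 7 | 6 | 5 |

Further packets within a contact do not change these values. The table is therefore the same for all contact lengths.

## VI. CONCLUSION

When UAVs may relay short time-stamped messages, recurring spanning trees suffice for time coordination to any prescribed accuracy, however long the gaps between contacts become. For $n\ge3$ and deterministic controllers satisfying (N) and (C), the best worst-case recovery takes between $(n-2)D/\varepsilon$ and $(n-1)D/\varepsilon$ windows, to leading order in the nominal case. Two questions remain open: the exact constant in this range, and whether a bounded number of transmitted values can attain the same order in $n$.
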